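\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}
\def\Pm{\mathbb{P}_\mu}
\def\Em{\mathbb{E}_\mu}
\def\ind{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Volatility change point estimation for multidimensional diffusions with an unknown measurable volatility factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion process in $\mathbb{R}^d$, $d\ge2$, is observed at $n+1$ equidistant times in $[0,1]$. At an unknown sampling time away from the endpoints, its diffusion matrix switches from $\theta_1 s(x)A(x)$ to $\theta_2 s(x)A(x)$. The drift is bounded and unknown. The matrix field $A$ is Lipschitz and the scalar factor $s$ is only measurable; both are unknown, bounded and uniformly positive. We prove that in every dimension a change of fixed size can be located at the parametric rate $1/n$. Small changes behave very differently from the parametric case. The smallest detectable $|\theta_2-\theta_1|$ has exact order $\sqrt{\log n/n}$ for $d=2$, $n^{-1/4}$ for $d=3$ and $1/\log n$ for $d\ge5$. For $d=4$ its order lies between $(\log n)^{-2}$ and $(\log n)^{-1}$. We also find the minimax localization rate for $d=3$ and, on a logarithmic scale, for $d\ge5$.
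\end{abstract}

\section{Introduction}

Dating a change of regime is a basic task in the analysis of financial and physical records. For a diffusion, a jump in the observed volatility has two possible explanations. Either the dynamics changed at that moment, or the process entered a region where the volatility has always been different. If the dependence on the state is unknown, the data must tell these two apart.

De Gregorio and Iacus (2008), building on Bai (1994), studied a scalar diffusion with coefficient $\sqrt\theta\,\sigma(x)$, in which $\theta$ changes by an amount $\vartheta$. For known $\sigma$ they obtained the rate $1/(n\vartheta^2)$, and their nonparametric extension takes $\sigma$ constant. Iacus and Yoshida (2012) obtained the same rate in any dimension with unknown drift, for a volatility known up to a finite dimensional parameter. Bibinger {\it et al.} (2017) dispensed with a parametric form. They showed that, among volatility paths that are otherwise $\alpha$-H\"older, the smallest detectable jump has order $(\log n/n)^{\alpha/(2\alpha+1)}$. See also Bibinger and Madensoy (2019) for noisy data, and Brutsche and Riepl (2026) for tests of constancy. In all these works a model or a modulus of continuity separates a change from the ordinary motion of the volatility.

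In this paper we show that the Markov structure can replace both. We consider a diffusion in $\mathbb{R}^d$, $d\ge2$, on a fixed horizon, with bounded drift. Its diffusion matrix is a Lipschitz matrix field times a measurable scalar function, both unknown, bounded and uniformly positive. The volatility path may then be discontinuous at every instant. Nevertheless, a change of fixed size can be located within $O_p(1)$ sampling steps. For small $\vartheta$ we obtain the following orders, uniformly over the coefficients. Localization errors are counted in sampling steps.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
$d$ & smallest detectable $|\vartheta|$ & error attained & lower bound\\ \hline
$2$ & $\sqrt{\log n/n}$ & $\vartheta^{-2}\log(1/|\vartheta|)$ & $\vartheta^{-2}\wedge n$\\
$3$ & $n^{-1/4}$ & $\vartheta^{-4}$ & $\vartheta^{-4}\wedge n$\\
$4$ & between $(\log n)^{-2}$ and $(\log n)^{-1}$ & $e^{C/|\vartheta|}$ & $e^{c/|\vartheta|^{2/3}}\wedge\sqrt n$\\
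$\ge5$ & $(\log n)^{-1}$ & $e^{C/|\vartheta|}$ & $e^{c/|\vartheta|}\wedge\sqrt n$
\end{tabular}
\end{center}

Polynomially small changes are thus detectable exactly when $d\le3$. These are the dimensions in which Brownian paths intersect (Dvoretzky {\it et al.}, 1950), and our estimator there compares increments made at the same place before and after a candidate time. For $d\ge4$ we use another principle: a reversible diffusion is unlikely to pass just once from low to high volatility. This estimate, Lemma \ref{cross}, is in the spirit of the non-increase theorem of Dvoretzky {\it et al.} (1961). The lower bounds hide the change in a random coefficient that is revealed as the path explores it. For a dimension transition in a different detection problem with random walks, see Berger and Peres (2013).

Section \ref{sec:model} describes the model, the estimators and the behavior of their scores when there is no change. Section \ref{sec:upper} gives the rates, and Section \ref{sec:lower} the lower bounds. Proofs are deferred to the Appendix.

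\section{The model and the estimators}\label{sec:model}

Fix $d\ge2$ and $K\ge4$. Let $X=\{X_t,0\le t\le1\}$ be a weak solution in $\mathbb{R}^d$ of
\begin{equation}\label{sde}
\de X_t=b_t\,\de t+\sqrt{\theta_t}\,\sigma(X_t)\,\de W_t,\qquad
\theta_t=\theta_1\ind_{\{t\le\tau_0\}}+\theta_2\ind_{\{t>\tau_0\}},
\end{equation}
where $X_0=x_0$ and $W$ is a $d$-dimensional Brownian motion. We make the following assumptions.
\begin{itemize}
\item[A1.] The drift is progressively measurable and $|b_t|\le K$.
\item[A2.] $\sigma\sigma^\top=sA$, where $s:\mathbb{R}^d\to[1/K,K]$ is Borel, and $A(x)$ is symmetric with eigenvalues in $[1/K,K]$ and $K$-Lipschitz entries.
\item[A3.] $\theta_1,\theta_2\in[1/K,K]$, and $\tau_0=k_0/n\in[1/K,1-1/K]$ with $k_0$ an integer.
\end{itemize}
As $K$ varies, A2 covers every bounded, uniformly elliptic diffusion matrix that is Lipschitz, or isotropic and measurable. Some restriction is needed, since for $d\ge3$ a measurable matrix need not determine the law of $X$ (Nadirashvili, 1997).

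We observe $X_{i/n}$, $i=0,\dots,n$, and only $d$ and $K$ are known. Let $\mathcal P_n(\vartheta)$ be the set of models satisfying A1--A3 with $\theta_2-\theta_1=\vartheta$. Positive constants $c,C$ depend only on $d$ and $K$, and a subscript indicates any further dependence. Throughout, $n$ exceeds a constant depending on $d$ and $K$. Put
$$
\xi_t=\sqrt n\,X_{t/n},\qquad Z_i=|\xi_i-\xi_{i-1}|^2 .
$$

Both of our estimators work in stages, from coarse to fine. A stage has a mesh, a score and a radius. Its \emph{candidates} are the multiples of the mesh in $[n/(2K),n-n/(2K)]$. The first stage returns the candidate with the largest score. Each later stage does the same among the candidates whose distance from the previous output is at most the radius. Ties go to the smallest candidate. The last output is $\hat k_0$, and $\hat\tau_0=\hat k_0/n$.

\paragraph{Dimensions two and three.}
Write $x\sim y$ if $x$ and $y$ lie in the same cell $z+[0,1)^d$, $z\in\mathbb{Z}^d$. Define
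\begin{equation}\label{U}
U(k,m)=\sum_{i=k-2m+1}^{k-m}\ \sum_{j=k+m+1}^{k+2m}\ind_{\{\xi_i\sim\xi_{j-1}\}}(Z_j-Z_i).
\end{equation}
Let $v(m)=\sqrt{m\log(em)}$ for $d=2$ and $v(m)=m^{1/4}$ for $d=3$. The stages are $m=m_1,m_1/16,\dots,1$, where $m_1$ is the largest power of $16$ with $8Km_1\le n$. Stage $m$ has mesh $m$, radius $64m$ and score
$$
T_m(k)=\max_{m',k'}\Big(\frac{m'}{m}\Big)^2\,\frac{|U(k',m')|}{v(m')} .
$$
The maximum runs over $m'\in\{1,16,\dots,m\}$ and the multiples $k'$ of $m'$ with $|k'-k|\le m$.

\paragraph{Dimensions four and higher.}
Let $L=4\ell$, where $\ell$ is a large integer depending only on $d$ and $K$, fixed in the Appendix. Let $q_1$ be the largest integer with $4K^3L^{2q_1}\le n$. The stages are $q_1$, $q_2=\lceil3q_1/4\rceil$, $q_3=\lceil 3q_2/4\rceil,\dots$, ending with the first value below $6$. Stage $q$ has mesh $w=L^q$ and radius $2L^{2q}$. For a block $I$ of consecutive indices, put
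$$
M(I)=\max\Big\{\frac1w\sum_{i=u+1}^{u+w}Z_i:\ (u,u+w]\subset I\Big\}.
$$
For a candidate $k$ and a level $j\in\{q,\dots,2q-1\}$, let $h=L^j$ and
$$
I_{-i}=(k-ih,k-(i-1)h],\qquad I_i=(k+(i-1)h,k+ih],\qquad i=1,\dots,L .
$$
The two outermost blocks define a threshold $a=\{M(I_{-L})+M(I_L)\}/2$. Level $j$ is \emph{clean} at $k$ if
$$
M(I_{-i})<a<M(I_i)\quad\text{for all } i=2,\dots,\ell+1,
$$
or if all these inequalities hold in reverse. The score $V_q(k)$ is the number of clean levels.

\medskip
We first describe the scores in the absence of a change. Let $T^*=\max_kT_{m_1}(k)$ and $V^*=\max_kV_{q_1}(k)$, the maxima being over the candidates of the first stage.

\begin{theorem}\label{H0}
Assume A1--A3 and $\theta_1=\theta_2$. If $d\le3$, then $P(T^*>t)\le Ct^{-1/2}$ for all $t>0$. If $d\ge4$, there is $\delta=\delta(d,K)\in(0,1/2)$ such that $P(V^*\ge(1-\delta)q_1)\le Cn^{-c}$.
\end{theorem}

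This suggests declaring a change when $T^*$ exceeds a large constant, or when $V^*\ge(1-\delta)q_1$.

\section{Asymptotic properties of the estimators}\label{sec:upper}

The main upper bound is uniform in the coefficients, in $n$ and in the size of the change.

\begin{theorem}\label{upper}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\vartheta\neq0$ and $P\in\mathcal P_n(\vartheta)$, with probability at least $1-\varepsilon$,
$$
n|\hat\tau_0-\tau_0|\le
\begin{cases}
C_\varepsilon\,\vartheta^{-2}\log(e+1/|\vartheta|),& d=2,\\
C_\varepsilon\,\vartheta^{-4},& d=3,\\
\exp(C_\varepsilon/|\vartheta|),& d\ge4 .
\end{cases}
$$
\end{theorem}

\begin{corollary}
For fixed $\vartheta\ne0$ and every $d\ge2$, we have $\hat\tau_0-\tau_0=O_p(1/n)$ uniformly over $\mathcal P_n(\vartheta)$.
\end{corollary}

To state the power of the tests, define the risk of a test $\varphi$ by
$$
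\mathcal E_n(\varphi,\vartheta)=\sup_{P\in\mathcal P_n(0)}E\varphi+\sup_{P\in\mathcal P_n(\vartheta)}E(1-\varphi).
$$
Let $\vartheta_n^*=\sqrt{\log n/n}$ for $d=2$, $\vartheta_n^*=n^{-1/4}$ for $d=3$, and $\vartheta_n^*=1/\log n$ for $d\ge4$.

\begin{theorem}\label{power}
Let $\varepsilon>0$. Take $\varphi=\ind_{\{T^*>t_\varepsilon\}}$ with a suitable constant $t_\varepsilon$ if $d\le3$, and $\varphi=\ind_{\{V^*\ge(1-\delta)q_1\}}$ if $d\ge4$. Then, for all large $n$, $\mathcal E_n(\varphi,\vartheta)\le\varepsilon$ whenever $|\vartheta|\ge C_\varepsilon\vartheta_n^*$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

The next two theorems hold even if $b=0$, $A$ is the identity and $\theta_1,\theta_2$ are known. The loss with respect to the parametric rates is therefore caused by $s$ alone. As usual in minimax theory, the unfavorable functions $s$ depend on $n$.

\begin{theorem}\label{lower}
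There is $c>0$ such that, for $0<|\vartheta|\le c$, every estimator $\tilde\tau$ satisfies
$$
\sup_{P\in\mathcal P_n(\vartheta)}P\big(n|\tilde\tau-\tau_0|\ge r\big)\ge\frac14,\qquad
r=\begin{cases}
c\,(\vartheta^{-2}\wedge n),& d=2,\\
c\,(\vartheta^{-4}\wedge n),& d=3,\\
\exp(c|\vartheta|^{-2/3})\wedge c\sqrt n,& d=4,\\
\exp(c/|\vartheta|)\wedge c\sqrt n,& d\ge5 .
\end{cases}
$$
If $d=2$ and $|\vartheta|\le c\sqrt{\log n/n}$, one may take $r=cn$.
\end{theorem}

The last statement shows that, for $d=2$, the logarithm in Theorem \ref{upper} cannot be removed from a bound valid for all $n$.

\begin{theorem}\label{nodetect}
For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that every test satisfies $\mathcal E_n(\varphi,\vartheta)\ge1-\varepsilon$ in each of the following cases:
\begin{itemize}
\item[(i)] $d\ne4$ and $|\vartheta|\le c_\varepsilon\vartheta_n^*$;
\item[(ii)] $d=4$ and $|\vartheta|\le c_\varepsilon(\log n)^{-2}$.
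\end{itemize}
\end{theorem}

\begin{remark}
Two gaps remain. For $d=4$ our upper and lower bounds have different exponents. For $d=2$ the localization bounds differ by a logarithm when $|\vartheta|$ is much larger than $\vartheta_n^*$. We do not obtain limit laws, and we have not tried to make $L$ small enough for practical use.
\end{remark}

\section{Appendix}

\subsection{Preliminaries}

Replace the drift by $\frac12\theta_t\,(s\,{\rm div}A)(X_t)$ and call the resulting law $P^0$. Both drifts are bounded, so Girsanov's theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{girs}
P(E)\le C\,P^0(E)^{1/2}
\end{equation}
for every event $E$. For the upper bounds we therefore work under $P^0$, which we denote by $P$. A time change turns the equation into one with diffusion matrix $A$ and bounded drift, so its law is unique. Hence
$$
\xi_t=Y_{\Theta(t)},\qquad \Theta(t)=\int_0^t\theta_{u/n}\,\de u,
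$$
where $Y$ has generator $\frac12s_n\nabla\cdot(A_n\nabla)$, with $s_n=s(\cdot/\sqrt n)$ and $A_n=A(\cdot/\sqrt n)$. The drift of $Y$ is bounded by $Cn^{-1/2}$. The function $g=s_n{\rm tr}A_n$ satisfies $c_0\le g\le C$, with $c_0=d/K^2$.

The process $Y$ is symmetric with respect to $\mu(\de x)=\de x/s_n(x)$. Its transition density with respect to $\mu$ satisfies Aronson's bounds (Saloff-Coste, 1992; Sturm, 1996): for all $t>0$ and all $x,y$,
\begin{equation}\label{aronson}
c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}.
\end{equation}
These bounds are preserved by diffusive rescaling. Let $\Pm$ be the $\sigma$-finite stationary law of $(Y_t)_{t\in\mathbb{R}}$. Under $\Pm$, given $Y_t=x$, the future and the reversed past are independent with law $P_x$. Two standard consequences of \eqref{aronson} are
\begin{equation}\label{exit}
\begin{aligned}
&P_x\Big(\sup_{u\le t}|Y_u-x|>r\Big)\le Ce^{-cr^2/t},\\
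&\Pm\big(Y\text{ visits }B(z,R)\text{ during }[0,t]\big)\le C(R+\sqrt t)^d .
\end{aligned}
\end{equation}
The upper bound in \eqref{aronson} also gives
\begin{equation}\label{dom}
P(E)\le Cn^{-d/2}\,\Pm(E)\quad\text{if $E$ depends only on }(Y_t)_{t\ge n/(2K^2)} .
\end{equation}
Given $\varepsilon>0$, we fix a ball $D$ of radius $C_\varepsilon\sqrt n$ such that $\Omega_\varepsilon=\{Y_t\in D\text{ for all }t\le2Kn\}$ has probability at least $1-\varepsilon$.

\begin{lemma}\label{lyap}
Let variables $\rho_j\ge0$ and events $H_j$, $1\le j\le N$, be adapted to a filtration $(\mathcal F_j)$. Suppose that $E\rho_1\le C_1$, that $E(\rho_{j+1}|\mathcal F_j)\le\rho_j/2+C_1$, and that $P(H_{j+1}|\mathcal F_j)\ge c_1$ on $\{\rho_j\le4C_1\}$, where $c_1\in(0,1]$. Then the probability that no $H_j$ occurs is at most $Ce^{-cN}$, with constants depending only on $c_1$.
\end{lemma}

\begin{proof}
Put $y_j=c_1\rho_j/(2C_1)$. Then
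$$
E\big((1+y_{j+1})\ind_{H_{j+1}^c}\,\big|\,\mathcal F_j\big)\le1-c_1\ind_{\{y_j\le2c_1\}}+y_j/2+c_1/2 .
$$
The right side equals $1-c_1/2+y_j/2$ if $y_j\le2c_1$, and is at most $1+3y_j/4$ otherwise. In both cases it is at most $(1-c)(1+y_j)$. Now iterate.
\end{proof}

\subsection{The scores away from the change}

Let $\Lambda(k,m)$ be the number of pairs $(i,j)$ in \eqref{U} with $\xi_i\sim\xi_{j-1}$.

\begin{lemma}\label{match}
Let $d\le3$ and $3m\le k\le n-2m$. Suppose that $\theta$ equals $\theta_-$ on the steps in $(k-2m,k-m]$ and $\theta_+$ on the steps in $(k+m,k+2m]$. Then $U(k,m)=S+R$, where $S=0$ if $\theta_-=\theta_+$, and
$$
|S|\ge c|\theta_+-\theta_-|\,\Lambda(k,m),\qquad P\big(|R|>t\,v(m)\big)\le C/t\quad(t>0).
$$
\end{lemma}

\begin{proof}
Let $\psi_\theta(x)=E_x|Y_\theta-x|^2$, and let a bar denote the $\mu$-average over each cell. By It\^o's formula, $\partial_\theta\psi_\theta\ge c_0-Cn^{-1/2}\ge c$ for $\theta\le K$. Let $S$ be the sum of $(\bar\psi_{\theta_+}-\bar\psi_{\theta_-})(\xi_i)$ over the matched pairs. It has the stated properties. Moreover $R=R_+-R_-$, where
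$$
R_+=\sum_jN_-(\xi_{j-1})\big(Z_j-\bar\psi_{\theta_+}(\xi_{j-1})\big),\qquad
R_-=\sum_iN_+(\xi_i)\big(Z_i-\bar\psi_{\theta_-}(\xi_i)\big).
$$
Here $i,j$ range as in \eqref{U}, $N_-(x)=\#\{i:\xi_i\sim x\}$ and $N_+(x)=\#\{j:\xi_{j-1}\sim x\}$.

We first show that, if $f\in L^2(\mu)$ is constant on cells, the stationary chain $\xi_j=Y_{j\theta}$ satisfies
\begin{equation}\label{KV}
\Em\Big(\sum_{j=1}^mf(\xi_{j-1})\big(Z_j-\bar\psi_\theta(\xi_{j-1})\big)\Big)^2\le Cm\|f\|^2 .
\end{equation}
The argument follows Kipnis and Varadhan (1986). With $\psi_\theta$ in place of $\bar\psi_\theta$, the summands are martingale differences and the bound is clear. It remains to treat the sum of $\phi(\xi_{j-1})$, where $\phi=f(\psi_\theta-\bar\psi_\theta)$. Note that $\bar\phi=0$. The transition operator $\Pi$ of the chain is nonnegative definite, so this sum has second moment at most $2m\langle\phi,u\rangle$, with $u=\sum_{l=0}^{m-1}\Pi^l\phi$. By \eqref{aronson},
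$$
c\|u-\bar u\|^2\le\langle u,u-\Pi u\rangle=\langle u,\phi-\Pi^m\phi\rangle\le\langle u,\phi\rangle\le\|u-\bar u\|\,\|\phi\| .
$$
Thus $\langle\phi,u\rangle\le C\|\phi\|^2\le C\|f\|^2$, which proves \eqref{KV}.

Now condition on $\xi_{k-3m}=x$. By \eqref{aronson}, the joint law of the paths on $[k-2m,k-m]$ and $[k+m,k+2m]$ is at most $Cm^{-d}$ times the product of their stationary laws. Reverse time in the first path, so that $R_+$ and $R_-$ play symmetric roles. Restrict to the event that $\xi_{k-m}$ and $\xi_{k+m}$ lie in $B(x,\rho\sqrt m)$. Integrate $R_\pm^2$ over one path by \eqref{KV}, and then over the other. From any starting point,
$$
E\|N_\mp\|^2\le Cm\sum_{l=1}^m l^{-d/2}.
$$
So the restricted second moment of $R_\pm$ is at most
$$
Cm^{-d}\cdot m\cdot(\rho\sqrt m)^d\cdot m\sum_{l=1}^ml^{-d/2}\le C\rho^dv(m)^2 .
$$
Hence $P(|R|>tv(m))\le C\rho^dt^{-2}+Ce^{-c\rho^2}$. For $t\ge1$ take $\rho=t^{1/3}$.
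\end{proof}

If $\vartheta=0$ or $|k-k_0|\ge3m$, every statistic entering $T_m(k)$ has $S=0$. Therefore
\begin{equation}\label{Tnull}
P(T_m(k)>t)\le\sum_{l\ge0}3\cdot16^l\,\frac{C}{16^{2l}t}\le\frac Ct .
\end{equation}

The second score rests on the next lemma. Give the segment of $Y$ on $[i-1,i]$ a label $\lambda_i\in\{0,1\}$, using a fixed measurable function of the segment that is invariant under time reversal. For a positive integer $\ell$, put
$$
E_r=\{\lambda_i=0\text{ for }-\ell<i\le0,\ \ \lambda_i=1\text{ for }r<i\le r+\ell\}.
$$
Stationarity alone would give the bound below with $\kappa=0$. The gain $\ell^{-\kappa}$ will pay for the search over all candidates.

\begin{lemma}\label{cross}
There are $\kappa\in(0,1)$ and $C$, independent of the labeling, such that for $1\le r\le\ell^{1/4}$ and every ball $B$ of radius $R\ge\sqrt\ell$,
$$
\Pm(E_r,\ Y_0\in B)\le C\,r\,R^d\,\ell^{-1-\kappa}.
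$$
\end{lemma}

\begin{proof}
We may assume that $\ell$ is large. For $a\in\{0,1\}$ let $u_a(y)=P_y(\lambda_1=\dots=\lambda_{\ell-1}=a)$. We claim that for every $x$ there is $a$ such that
\begin{equation}\label{dich}
u_a\le C\ell^{-\kappa}\quad\text{on }B(x,\ell^{1/4}).
\end{equation}
Let $t$ be a power of $4$ in $[\sqrt\ell,\ell/4]$. One of the functions $z\mapsto P_z(\lambda_1=0)$ and $z\mapsto P_z(\lambda_1=1)$ has average at least $1/2$ on $B(x,\sqrt t)$. By symmetry, assume that the second has this property for $t_1<\dots<t_N$, with $N\ge c\log\ell$.

Start $Y$ in $B(x,\ell^{1/4})$ and put
$$
\mathcal F_j=\sigma(Y_u,\ u\le t_j+1),\quad \rho_j=|Y_{t_j+1}-x|^2/t_j,\quad H_j=\{\lambda_{t_j+1}=1\}.
$$
Since $t_{j+1}\ge4t_j$, the moment conditions of Lemma \ref{lyap} hold. On $\{\rho_j\le4C_1\}$ the conditional density of $Y_{t_{j+1}}$ is at least $c\,t_{j+1}^{-d/2}$ on $B(x,\sqrt{t_{j+1}})$, so $P(H_{j+1}|\mathcal F_j)\ge c$. That lemma gives \eqref{dich} with $a=0$.

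By \eqref{exit}, the part of $\{Y_0\in B\}$ on which $|Y_{r+1}-Y_{-1}|\ge\ell^{1/4}$ has measure at most $CR^d\exp(-c\ell^{1/4})$. On the rest, \eqref{dich} shows that $u_1(Y_{r+1})\le C\ell^{-\kappa}$ or $u_0(Y_{-1})\le C\ell^{-\kappa}$.

By the Markov property at time $r+1$, the first case contributes at most $C\ell^{-\kappa}\Pm(F_0)$, where
$$
F_j=\{\lambda_i=0\text{ for }j-\ell<i\le j,\ \ \lambda_{j+r+1}=1,\ \ Y_j\in B\}.
$$
The events $F_j$ and $F_{j'}$ are disjoint when $r<j'-j<\ell$. So at most $r+1$ of $F_0,\dots,F_{\ell-1}$ occur together. Stationarity and \eqref{exit} give $\ell\,\Pm(F_0)\le C(r+1)R^d$.

In the second case use the Markov property of the reversed process at time $-1$. Then count in the same way, with the events $\{\lambda_j=0,\ \lambda_i=1\text{ for }j+r<i\le j+r+\ell,\ Y_j\in B\}$.
\end{proof}

\begin{lemma}\label{glue}
Let $k$ be a candidate of stage $q$ and let $1\le N\le q$. Suppose that $\theta$ is constant on the steps in $(k-L^{q+N},k+L^{q+N}]$. If $L$ is large, then for every $\mathcal S\subset\{q,\dots,q+N-1\}$,
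$$
P(\text{all levels in $\mathcal S$ are clean at }k)\le C_2^{N+1}L^{-(1+\kappa/2)|\mathcal S|},
$$
where $C_2$ does not depend on $L$.
\end{lemma}

\begin{proof}
In this proof constants do not depend on $L$. Absorb the constant $\theta$ into the generator, and move the time origin to $k$. Kernels are taken with respect to $\mu$, and their products denote compositions. Put
$$
e_h(x,y)=h^{-d/2}e^{-|x-y|/\sqrt h}.
$$
For $h=L^j$, let $\Phi_j$ be the density of $(Y_{-h},Y_h)$ under $\Pm$, restricted to the event that the levels in $\mathcal S$ below $j$ are clean. This event depends only on the path on $[-h,h]$. Clearly $\Phi_q\le Ce_{L^q}$. We shall prove that $\Phi_j\le\alpha e_h$ implies
\begin{equation}\label{step}
\Phi_{j+1}\le C\alpha\,e_{Lh}\quad(j\notin\mathcal S),\qquad
\Phi_{j+1}\le C\alpha L^{-1-\kappa/2}e_{Lh}\quad(j\in\mathcal S).
\end{equation}
The lemma then follows by iteration and integration, because $\xi_{k-L^{q+N}}$ has a density.

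Rescale so that $h=1$. If $\pi=e_1$, or $\pi=p_t$ with $t\le L$, then
$$
\int\pi(x,y)e^{|x-y|/\sqrt L}\mu(\de y)\le C .
$$
Hence $\pi e_L\le Ce_L$ and $e_L\pi\le Ce_L$. For $j\notin\mathcal S$ we have $\Phi_{j+1}=p_{L-1}\Phi_jp_{L-1}$ and $p_{L-1}\le Ce_L$, which gives the first bound in \eqref{step}.

Let $j\in\mathcal S$. First fix the threshold $a$ and one of the two orientations. Label a block by $\ind_{\{M>a\}}$ or by $\ind_{\{M<a\}}$, according to the orientation. This labeling is invariant under reversal. Let $\Pi_0$ and $\Pi_1$ be the one-block transition kernels restricted to the labels $0$ and $1$, and put $t=3\ell-2$. The restricted kernel from time $-(L-1)$ to time $L-1$ is at most
$$
\alpha\,p_t\,\Pi_0^\ell\, e_1\,\Pi_1^\ell\, p_t .
$$
The lower bound in \eqref{aronson}, used at an integer time $r$ of order $1+|x-y|$, gives $e_1\le C\sum_{r\ge1}e^{-cr}p_r$. It therefore suffices to bound
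$$
\Psi_r(x,y)=(p_t\Pi_0^\ell p_r\Pi_1^\ell p_t)(x,y)=\Em\big[p_t(x,Y_{-\ell})\,\ind_{E_r}\,p_t(Y_{r+\ell},y)\big].
$$
Define a random variable $\Delta$ and a finite measure $\nu$ by
$$
\Delta=\frac{|Y_{-\ell}-Y_0|+|Y_{r+\ell}-Y_0|}{\sqrt L},\qquad
\de\nu=L^{-d/2}e^{-|x-Y_0|/\sqrt L}\,\de\Pm .
$$
Since $p_t(x,y)\le CL^{-d/2}e^{-2|x-y|/\sqrt L}$, the triangle inequality gives
$$
\Psi_r(x,y)\le Ce_L(x,y)\int\ind_{E_r}e^{2\Delta}\,\de\nu .
$$
By \eqref{aronson}, $\int e^{p\Delta}\de\nu\le C_p\exp(C_pr/L)$ for each $p>0$.

For $r\le\ell^{1/4}$, Lemma \ref{cross} applied to the balls $B(x,i\sqrt L)$, $i\ge1$, gives $\nu(E_r)\le CrL^{-1-\kappa}$. H\"older's inequality then yields $\Psi_r\le CrL^{-1-\kappa/2}e_L$. For larger $r$ we use $\Psi_r\le Ce^{Cr/L}e_L$. Thus, for large $L$,
$$
\sum_{r\ge1}e^{-cr}\Psi_r\le CL^{-1-\kappa/2}e_L .
$$
This bound holds pointwise and uniformly in $a$. Given $Y_{-(L-1)}$ and $Y_{L-1}$, the two outermost blocks are independent of the inner path, and they determine $a$. Integrating over them gives $\Phi_{j+1}\le C\alpha L^{-1-\kappa/2}p_1e_Lp_1$, and \eqref{step} follows.
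\end{proof}

Define $\delta$ by $(1+\kappa/2)(1-2\delta)=1+\kappa/4$. Fix $L=4\ell\ge4K^3$ so large that Lemma \ref{glue} applies and $4C_2\le L^{\kappa/4}$. From now on $L$ is absorbed into the constants. In the setting of that lemma, a union bound over $\mathcal S$ gives
\begin{equation}\label{Vnull}
P\big(\text{at least $(1-2\delta)N$ of the first $N$ levels are clean at }k\big)\le C(2L)^{-N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{H0}]
For $d\le3$ the first stage has at most $C$ candidates, and \eqref{Tnull} applies to each. For $d\ge4$ it has at most $L^{q_1+3}$ candidates, so \eqref{Vnull} with $N=q_1$ bounds the probability by $C2^{-q_1}\le Cn^{-c}$. We return to the original drift by \eqref{girs}.
\end{proof}

\subsection{The scores at the change}

\begin{proof}[Proof of Theorems \ref{upper} and \ref{power}]
At each stage let $k^*$ be a candidate nearest to $k_0$. Call a candidate $k$ \emph{distant} if
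$$
3m\le|k-k_0|\le128Km\quad(d\le3),\qquad L^{\lceil3q/2\rceil}\le|k-k_0|<L^{2q+3}\quad(d\ge4).
$$
A stage \emph{succeeds} if $k^*$ has a strictly larger score than every distant candidate.

Suppose that all stages up to a given one succeed. By induction, each of these searches includes $k^*$ and stays within the upper limits above. So the output of the given stage is at distance less than $3m$, respectively $L^{\lceil3q/2\rceil}$, from $k_0$. The later radii decrease geometrically. Whatever happens afterwards, we get
\begin{equation}\label{descent}
|\hat k_0-k_0|\le Cm\quad(d\le3),\qquad|\hat k_0-k_0|\le CL^{2q}\quad(d\ge4).
\end{equation}

\medskip\noindent{\it The case $d\le3$.}
Put $x=|\vartheta|m^{2-d/2}/v(m)$. From one stage to the next, $x$ decreases by a factor between $2$ and $4$. Suppose that $x$ is large, and let $N$ be the largest integer with $16^N\le x^{1/6}$. Then $16^N\le m$. For $1\le j\le N$, let $m'_j=16^{j-N}m$, and let $k'_j$ be a multiple of $m'_j$ nearest to $k_0$. Each $U(k'_j,m'_j)$ enters $T_m(k^*)$, and its two blocks lie on opposite sides of $k_0$.

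We show that one of these statistics has many matched pairs. Work under $\Pm$, given $\xi_{k_0}=z$, and put
$$
\mathcal F_j=\sigma(\xi_i,\ |i-k_0|\le3m'_j),\qquad
\rho_j=\big(|\xi_{k_0-3m'_j}-z|^2+|\xi_{k_0+3m'_j}-z|^2\big)/m'_j .
$$
The moment conditions of Lemma \ref{lyap} hold. Write $m'=m'_{j+1}$ and $\Lambda=\Lambda(k'_{j+1},m')$. The positions counted by $\Lambda$ are at time distance between $m'/2$ and $5m'/2$ from $k_0$, whereas $\mathcal F_j$ reaches only $3m'/16$. Given $\mathcal F_j$, the two sides are independent. By \eqref{aronson}, $E(\Lambda|\mathcal F_j)\ge c\,m'^{\,2-d/2}$ on $\{\rho_j\le4C_1\}$.

Two pairs whose indices differ by $l$ on the left and by $l'$ on the right are both matched with conditional probability at most $Cm'^{-d/2}(1+l+l')^{-d/2}$. This follows by summing the upper bound in \eqref{aronson} over the two cells. Since $d\le3$,
$$
E(\Lambda^2|\mathcal F_j)\le Cm'^{\,2-d/2}\sum_{l,l'=0}^{m'}(1+l+l')^{-d/2}\le Cm'^{\,4-d}.
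$$
By the Paley--Zygmund inequality, Lemma \ref{lyap} applies to
$$
H_j=\{\Lambda(k'_j,m'_j)\ge c\,(m'_j)^{2-d/2}\}.
$$
Integrate over $z\in D$ and use \eqref{dom}. The probability that $\Omega_\varepsilon$ occurs and no $H_j$ does is at most $C_\varepsilon e^{-cN}$.

On $H_j$, Lemma \ref{match} gives $|S|/v(m'_j)\ge c\,16^{-N}x\ge c\,x^{5/6}$. Outside an event of probability $CNx^{-5/6}$, all $N$ normalized remainders are below half of this last bound. Since $(m'_j/m)^2\ge x^{-1/3}$,
\begin{equation}\label{Tsig}
P\big(T_m(k^*)<c\sqrt x,\ \Omega_\varepsilon\big)\le C_\varepsilon x^{-c}.
\end{equation}
There are at most $C$ distant candidates. By \eqref{Tnull} and \eqref{Tsig}, the stage fails on $\Omega_\varepsilon$ with probability at most $C_\varepsilon x^{-c}$.

Choose $x_\varepsilon$ so that these bounds sum to at most $\varepsilon$ over the stages with $x\ge x_\varepsilon$. Apply \eqref{descent} at the last such stage, where $x\le C_\varepsilon$. This inequality implies $m\le C_\varepsilon\vartheta^{-4}$ for $d=3$ and $m\le C_\varepsilon\vartheta^{-2}\log(e+1/|\vartheta|)$ for $d=2$. If there is no such stage, $n$ itself obeys these bounds.

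\medskip\noindent{\it The case $d\ge4$.}
Suppose that $q|\vartheta|$ is large. For a time interval $\mathcal J$ and $i=1,2$, define
$$
F_i(\mathcal J)=\sup\Big\{\frac1w\int_u^{u+\theta_iw}(g\ind_D)(Y_t)\,\de t:\ [u,u+\theta_iw]\subset\mathcal J\Big\}.
$$
At $k^*$, each block $I=I_{\pm2},\dots,I_{\pm L}$ lies in a single regime $i=i(I)$. Let $\Theta(I)$ be the corresponding closed interval of time for $Y$.

Consider a sum of $w$ consecutive $Z$'s. By It\^o's formula and the Burkholder--Davis--Gundy inequality, its difference from the corresponding integral of $g(Y)$ has twelfth moment at most $Cw^6$. At most $2w^2$ such sums are involved. Also, moving $u$ to the sampling grid changes the integral by at most $C$. So on $\Omega_\varepsilon$, outside an event of probability $C/w$, all these blocks satisfy
\begin{equation}\label{approx}
|M(I)-F_{i(I)}(\Theta(I))|\le Cw^{-1/4}\le c_0|\vartheta|/16 .
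\end{equation}

Let $\mathcal J_j$ be the closed interval with center $\Theta(k_0)$ and length $4KL^{j+1}$. It contains $\Theta(I)$ for every block of level $j$, and it lies in $[n/(2K^2),2Kn]$. A window of the shorter length $(\theta_1\wedge\theta_2)w$ can be extended within $\mathcal J_j$ to one of the longer length. Hence, on $\Omega_\varepsilon$,
$$
|F_2(\mathcal J_j)-F_1(\mathcal J_j)|\ge c_0|\vartheta| .
$$
Consider the following sum of nonnegative terms, taken over the blocks $I_{\pm2},\dots,I_{\pm L}$ of level $j$:
$$
\Sigma_j=\sum_I\big\{F_{i(I)}(\mathcal J_j)-F_{i(I)}(\Theta(I))\big\}.
$$
If \eqref{approx} holds and $\Sigma_j\le c_0|\vartheta|/8$, then each $M(I)$ is at distance less than $c_0|\vartheta|/4$ from $F_{i(I)}(\mathcal J_j)$. Level $j$ is then clean.

The expectations of the $\Sigma_j$ telescope. Indeed, $\phi_i(t)=\Em F_i([0,t])$ is nondecreasing for $t\ge\theta_iw$. By \eqref{exit}, it is at most $C_\varepsilon n^{d/2}$ for $t\le Ln$. Since $4KL^{j+1}\le\theta_iL^{j+2}$, stationarity gives
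$$
\Em\sum_{j=q}^{2q-1}\Sigma_j\le L\sum_{i=1}^2\sum_{j=q}^{2q-1}\big\{\phi_i(\theta_iL^{j+2})-\phi_i(\theta_iL^j)\big\}\le C_\varepsilon n^{d/2}.
$$
By \eqref{dom} and Markov's inequality,
\begin{equation}\label{Vsig}
P\big(V_q(k^*)<(1-\delta)q,\ \Omega_\varepsilon\big)\le\frac{C_\varepsilon}{q|\vartheta|}+CL^{-q}.
\end{equation}

Each distant candidate satisfies $L^{q+N}\le|k-k_0|<L^{q+N+3}$ for some integer $N\in[q/2,q]$. For a given $N$ there are at most $CL^N$ such candidates. If $V_q(k)\ge(1-\delta)q$, then at most $2\delta N$ levels fail to be clean. By \eqref{Vnull}, some distant candidate reaches this score with probability at most $C2^{-q/2}$.

The stage therefore fails on $\Omega_\varepsilon$ with probability at most $C_\varepsilon/(q|\vartheta|)$. The values of $q$ decrease geometrically. So we can choose $x_\varepsilon\ge6K$ such that these bounds sum to at most $\varepsilon$ over the stages with $q|\vartheta|\ge x_\varepsilon$. The last such stage has $q\le2x_\varepsilon/|\vartheta|$, and \eqref{descent} gives the claim. If there is no such stage, then $n\le\exp(C_\varepsilon/|\vartheta|)$.

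By \eqref{girs}, this proves Theorem \ref{upper}. Theorem \ref{power} follows from \eqref{girs}, Theorem \ref{H0}, and \eqref{Tsig} or \eqref{Vsig} at the first stage.
\end{proof}

\subsection{Hiding a change in the coefficient}

Write $\TV$, $H$ and $\KL$ for the total variation distance, the Hellinger distance and the Kullback--Leibler divergence. Consider two laws of a finite sequence, and let $H_i$ be the Hellinger distance between the conditional laws of the $i$th term given its predecessors. Then
\begin{equation}\label{JS}
\TV\le C\Big(E\sum_iH_i^2\Big)^{1/2},
\end{equation}
where $C$ is universal and the expectation may be taken under either law (Jacod and Shiryaev, 2003, Chapter V, Section 4).

We say that the diffusion with generator $\frac12e^{f}\Delta$ has \emph{log-speed} $f$. Let $\Pi_f(x,\cdot)$ be its law at time $1$ when started at $x$.

\begin{lemma}\label{hell}
There is $\eta\in(0,1/20)$, depending only on $d$, with the following property. If Borel functions $f,f'$ satisfy $|f|,|f'|\le\eta$ and $|f-f'|\le|\gamma|\ind_R$ for a number $\gamma$ and a set $R$, then
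$$
H^2\big(\Pi_f(x,\cdot),\Pi_{f'}(x,\cdot)\big)\le C\gamma^2e^{-\dist(x,R)} .
$$
\end{lemma}

\begin{proof}
Put $\phi=e^{-f}-1$, $\phi'=e^{-f'}-1$ and $z_1=\sup|\phi'-\phi|/\eta$. Then $z_1\le4\wedge C|\gamma|$, and we may assume $z_1>0$. Let $\phi_z=\phi+z(\phi'-\phi)/z_1$, so that $|\phi_z|\le10\eta$ for $|z|\le8$.

For real $z$, consider the diffusion with generator $\frac12(1+\phi_z)^{-1}\Delta$ started at $x$. It is a time-changed Brownian motion. Expanding the Feynman--Kac formula shows that the Laplace transform in time of its law has Lebesgue density
\begin{equation}\label{dyson}
y\mapsto\sum_{l\ge0}\big[\mathcal R_\lambda(-\lambda\phi_z\mathcal R_\lambda)^l\big](x,y)\,(1+\phi_z(y)),
\end{equation}
where $\mathcal R_\lambda(x,y)=\int_0^\infty e^{-\lambda t}(2\pi t)^{-d/2}e^{-|x-y|^2/(2t)}\de t$.

Rotate the path of integration through the angle $-\frac12\arg\lambda$. This continues $\mathcal R_\lambda$ analytically to the sector $\Sigma=\{\lambda:|\arg(\lambda-\lambda_0)|\le3\pi/4\}$. For a large constant $\lambda_0$ it also gives, on $\Sigma$,
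$$
\int|\mathcal R_\lambda(x,y)|e^{|x-y|}\,\de y\le C\int_0^\infty e^{-c|\lambda|t+Ct}\,\de t\le\frac{C_3}{|\lambda|}.
$$
Choose $\eta$ with $10\eta C_3\le1/2$. Then \eqref{dyson} is an analytic $L^1$-valued function on $\Sigma$, with norm at most $C/|\lambda|$. By Laplace inversion, the density $\pi_z$ at time $1$ is the integral of \eqref{dyson} against $e^\lambda\de\lambda/(2\pi{\rm i})$ along $\partial\Sigma$.

Expand $\pi_z=\sum_{j\ge0}z^j\pi^{(j)}$ and put $\mathcal M=\sum_{j\ge1}8^j|\pi^{(j)}|$. Every term with $j\ge1$ contains a factor $\phi'-\phi$. It is thus an integral over chains of points that start at $x$ and meet $R$. Such chains have length at least $\dist(x,R)$, so the weighted bound above gives
$$
\int\mathcal M(y)\,\de y\le Ce^{-\dist(x,R)} .
$$
For almost every $y$ and all real $|z|\le5$, we have $\pi_z\ge0$ and $|\partial_z\pi_z|,|\partial_z^2\pi_z|\le\mathcal M$. Taylor's formula with a step of length $|\partial_z\pi_z|/\mathcal M$ then gives the inequality of Glaeser (1963),
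$$
(\partial_z\pi_z)^2\le2\mathcal M\pi_z,\qquad 0\le z\le4 .
$$
Hence $(\sqrt{\pi_{z_1}}-\sqrt{\pi_0})^2\le z_1^2\mathcal M/2$, and we integrate in $y$.
\end{proof}

\paragraph{The prior.}
Fix an integer $m\in[2,n]$, and let $J$ be the least integer with $4^J\ge m$. Consider all dyadic cubes $Q$ of side $2^j$, $0\le j\le J$, and write $a_Q=a_j$ for the amplitudes below. Put
$$
G=\sum_Qa_Q\zeta_Q\ind_Q ,
$$
where the $\zeta_Q$ are independent and are chosen as follows.
\begin{itemize}
\item For $d\le3$, $\zeta_Q$ has density $\cos^2(\pi z/2)$ on $[-1,1]$, and $a_j^2=\alpha2^{-j/2}$.
\item For $d\ge4$, $\zeta_Q$ is standard normal, and $a_j^2=\alpha J^{-3/2}(J-j+1)^{-1/2}$.
\end{itemize}
In the first case $|G|\le C\sqrt\alpha$. In the second, $G(y)$ has variance at most $3\alpha/J$. We fix $\alpha>0$, independently of $m$, so small that $R_0=\{|G|>\eta/4\}$ satisfies
\begin{equation}\label{clip}
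P(y\in R_0)\le2/m\quad\text{for all }y .
\end{equation}

Let $\chi$ denote truncation to $[-\eta/2,\eta/2]$, and let $|\gamma|\le\eta/4$. Take $b=0$, $A$ the identity, $s_n=e^{\chi(G)}$, $\theta_1=1$ and $\theta_2=e^\gamma$. Write $\bar P_k$ for the law of the sample, averaged over $G$, when the change occurs at $k$. Thus $\bar P_n$ corresponds to no change. Finally, for $x\ge1$, set
$$
\Gamma(x)=\frac{x}{\log(ex)},\quad\sqrt x,\quad\log(ex),\quad1
\qquad\text{for }d=2,\ d=3,\ d=4,\ d\ge5\text{ respectively}.
$$

\begin{lemma}\label{hide}
Let $1\le k_1<k_2\le n$ with $k_2-k_1\le m$. If $d=2$, assume also $m\ge n/8$. There is a law $\tilde P$ such that $\TV(\tilde P,\bar P_{k_1})\le C|\gamma|\sqrt{\Gamma(m)}$ and
$$
\TV(\tilde P,\bar P_{k_2})\le C|\gamma|\sqrt{\Gamma(m)}\quad(d\le3),\qquad
\KL(\tilde P,\bar P_{k_2})\le C\gamma^2\Gamma(m)\log^3m\quad(d\ge4).
$$
\end{lemma}

\begin{proof}
{\it Step 1: construction.} Call $[0,k_1]$, $(k_1,k_2]$ and $(k_2,n]$ phases 1, 2 and 3. Under $\bar P_{k_2}$, the path $\xi$ is a time change of a Brownian motion $\beta$ on $[0,2n]$ that is independent of $\zeta$. Given $\beta$, list the finitely many cubes whose closures it hits, in the order of hitting.

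Let $t_Q$ be the time at which $\xi$ hits the closure of $Q$, with $t_Q=\infty$ if this does not happen by time $n$. It is determined by $\beta$ and the coefficients of the cubes listed before $Q$. Put $v_Q=\ind_{\{k_1<t_Q\le k_2\}}$. Let $\hat Q$ be the parent of $Q$, with the convention $t_{\hat Q}=0$ and $v_{\hat Q}=0$ if $Q$ has side $2^J$. Define $\tilde P$ by going through the list and replacing each $\zeta_Q$ by $\zeta_Q+h_Q$, where
\begin{equation}\label{shift}
h_Q=\gamma\,a_Q^{-1}(v_Q-v_{\hat Q})\,\ind_{\{t_Q\le n\}} .
\end{equation}
The times $t_Q$ are computed from the coefficients already modified, so the shifts are predictable.

On a visited unit cell $Q$, the changes in $G$ telescope to $\gamma v_Q$. Let $R_1$ and $R_2$ be the unions of the unit cells first visited in phases 1 and 2. Given $\zeta$ and the earlier phases, $\xi$ is under $\tilde P$ a diffusion in each phase. The three log-speeds are
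\begin{equation}\label{speeds}
\chi(G),\qquad\chi(G+\gamma\ind_{R_1^c}),\qquad\gamma+\chi(G+\gamma\ind_{R_2}).
\end{equation}
In particular, the Gaussian upper bound in \eqref{aronson} holds conditionally on $\zeta$ and the past. By convolution it also holds across phases.

\medskip\noindent{\it Step 2: counting.} Let $k\in\{k_1,k_2\}$, and consider cubes of side $2^j$. Divide the time before $k$ into the pieces $[k-(2u-1)4^j,k-(u-1)4^j]$, $u=1,2,4,\dots$. Divide the time after $k$ into the pieces $[k+i4^j,k+(i+1)4^j]$, $i\ge0$.

Piece $u$ visits on average at most $C\omega(u)$ cubes, where $\omega(u)=u$ for $d\ge3$ and $\omega(u)=u/\log(eu)$ for $d=2$. This is the classical bound for the mean volume of the Wiener sausage (Spitzer, 1964), since the speed is at most $2$. Given the path up to the end of piece $u$, the later piece $i$ visits a specified cube with probability at most $C(u+i)^{-d/2}$. The expected number of cubes visited on both sides of $k$ is thus at most
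\begin{equation}\label{count}
C\sum_u\sum_i\omega(u)(u+i)^{-d/2}.
\end{equation}

Put $x_j=\lceil m4^{-j}\rceil$. For phases 1 and 2 we may restrict the sum to $i\le x_j$. For phases 2 and 3 we may restrict it to $u\le2x_j$. If $d\ge3$, the sum over $u$ is at most $C(1+i)^{1-d/2}$, and the sum over $i$ is at most $Cu^{2-d/2}$. If $d=2$, both $u$ and $i$ are at most $Cx_j$, and the sum over $i$ is at most $C\omega(u)\log(Cx_j/u)$. In every case, \eqref{count} is at most $C\Gamma(x_j)$.

For a unit cell $Q$, the conditional expectation of $e^{-\dist(\xi_{k+i},Q)}$ is likewise at most $C(u+i)^{-d/2}$. The same calculation with $j=0$ gives
\begin{equation}\label{mis}
\tilde E\sum_{i=k_1}^{k_2-1}e^{-\dist(\xi_i,R_0\cup R_1)}+\tilde E\sum_{i=k_2}^{n-1}e^{-\dist(\xi_i,R_2)}\le C\Gamma(m).
\end{equation}
Here $R_0$ contributes at most $C$. This follows from \eqref{clip}, because the density of $\xi_i$ given $\zeta$ has a Gaussian bound that does not depend on $\zeta$.

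\medskip\noindent{\it Step 3: comparison with $\bar P_{k_2}$.} If $h_Q\ne0$ and $Q$ has side $2^j<2^J$, then $\hat Q$ is visited both in phase 2 and in another phase. Phase 2 visits on average at most $C$ cubes of side $2^J$. Hence
$$
\tilde E\sum_Qh_Q^2\le C\gamma^2\sum_{j=0}^Ja_j^{-2}\Gamma(x_j)\le
\begin{cases}C\gamma^2\Gamma(m),&d\le3,\\ C\gamma^2\Gamma(m)J^3,&d\ge4,\end{cases}
$$
where for $d\le3$ we used $\Gamma(x_j)\le C2^{-j}\Gamma(m)$.

Under both laws the sample is the same function of $\beta$ and of the coefficients actually used. For $d\ge4$, the chain rule gives $\KL\le\frac12\tilde E\sum h_Q^2$. For $d\le3$, a shift by $h$ moves the law of $\zeta_Q$ by at most $C|h|$ in Hellinger distance, and \eqref{JS} applies.

\medskip\noindent{\it Step 4: comparison with $\bar P_{k_1}$.} Under $\bar P_{k_1}$ the log-speed is $\gamma+\chi(G)$ in phases 2 and 3. We pass from \eqref{speeds} to this law in two moves.

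First replace the log-speed in phase 3. Given $\zeta$ and the continuous path up to $k_2$, we are comparing two Markov chains whose log-speeds differ by at most $|\gamma|\ind_{R_2}$. Then replace the log-speed in phase 2. Given $\zeta$ and the path up to $k_1$, the log-speeds now differ by at most $|\gamma|\ind_{R_0\cup R_1}$ in phase 2, and they agree in phase 3. By Lemma \ref{hell}, \eqref{JS} and \eqref{mis}, each move costs at most $C|\gamma|\sqrt{\Gamma(m)}$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\gamma=\log(1+\vartheta)$ and $k_2=\lfloor3n/4\rfloor$, and let $c'$ be a small constant.

For $d=3$ take $m=\lfloor c'\gamma^{-4}\wedge n/4\rfloor$. For $d=2$ and $|\vartheta|\le c\sqrt{\log n/n}$ take $m=\lfloor n/4\rfloor$. In both cases Lemma \ref{hide} gives $\TV(\bar P_{k_2-m},\bar P_{k_2})\le1/2$. Under one of these two mixtures, the error is then at least $m/2$ with probability at least $1/4$. The other bound for $d=2$ follows in the same way with $s=1$. The increments are then Gaussian, and the divergence is at most $Cm\vartheta^2$.

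For $d\ge4$ we use Fano's argument. Take $m=\lfloor\exp(c'|\gamma|^{-p})\wedge n/4\rfloor$, with $p=2/3$ for $d=4$ and $p=1$ for $d\ge5$. Then $\gamma^2\Gamma(m)\log^2m\le Cc'^2$, and $m$ is large. Consider the change points
$$
k^{(i)}=k_2-3i\lceil\sqrt m\rceil,\qquad1\le i\le N=\lfloor m/(3\lceil\sqrt m\rceil)\rfloor .
$$
The events $\{|n\tilde\tau-k^{(i)}|\le\sqrt m\}$ are disjoint. So one of them, say $E$, has $\bar P_{k_2}(E)\le1/N$. Apply Lemma \ref{hide} with the corresponding $k_1=k^{(i)}$. We get
$$
\tilde P(E)\log N\le\KL(\tilde P,\bar P_{k_2})+\log2\le Cc'^2\log m+\log2 .
$$
For small $c'$ this gives $\tilde P(E)\le1/4$. We also have $\TV(\tilde P,\bar P_{k_1})\le1/4$. Hence $\bar P_{k_1}(E)\le1/2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nodetect}]
Put $\gamma=\log(1+\vartheta)$ and $m=k_2=n$. For $d\le4$ apply Lemma \ref{hide} with $k_1=\lfloor n/2\rfloor$, together with Pinsker's inequality if $d=4$.

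For $d\ge5$ we average over the change point and use a truncated second moment, as in Ingster and Suslina (2003). Let $k$ range over the integers in $[n/4,3n/4]$. Let $\tilde P_k$ and $h^k$ be the law and the shifts constructed above for $k_1=k$. By Lemma \ref{hide}, $\TV(\tilde P_k,\bar P_k)\le C|\gamma|$. It suffices to show that the average of the $\tilde P_k$ is close to $\bar P_n$.

We compare these laws on the space of $\beta$ and the coefficients actually used, which we again denote by $\zeta_Q$. The density of $\tilde P_k$ with respect to $\bar P_n$ is
$$
\mathcal L(h^k)=\exp\sum_Q\Big(h^k_Q\zeta_Q-\tfrac12(h_Q^k)^2\Big).
$$
For $r\ge0$ put
$$
O_k(r)=\sum_Qa_Q^{-2}\,\ind_{\{t_{\hat Q}\le k,\ k+r<t_Q\le n\}} .
$$
For $k\le k'$, \eqref{shift} gives $\sum_Qh_Q^kh_Q^{k'}=\gamma^2O_k(k'-k)$. Therefore
\begin{equation}\label{prod}
\mathcal L(h^k)\mathcal L(h^{k'})=\mathcal L(h^k+h^{k'})\,e^{\gamma^2O_k(k'-k)} .
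\end{equation}
The shifts are predictable, so $\mathcal L(h^k+h^{k'})$ has mean one under $\bar P_n$.

Restrict \eqref{count} to the pieces ending after $k+r$. Since $d\ge5$, the $\tilde P_k$-expected number of cubes of side $2^j$ counted in $O_k(r)$ is at most $C(1+r4^{-j})^{-1/2}$. With $r_i=\lfloor4^{J-i}\rfloor$, $i\ge1$, we obtain
$$
\tilde E_kO_k(r_i)\le CJ^{3/2}i^{3/2}.
$$
For $t>0$, let $E_k$ be the event that $O_k(r_i)\le tJ^2i$ for all powers of two $i\le2(J+1)$. By Markov's inequality,
$$
\tilde P_k(E_k^c)\le\frac Ct\sum_i(i/J)^{1/2}\le\frac Ct .
$$
On $E_k$, monotonicity gives $O_k(r_i)\le2tJ^2i$ for every $1\le i\le J+1$.

Let $\mathcal Z$ be the average of $\mathcal L(h^k)\ind_{E_k}$ over $k$. Under $\bar P_n$ its mean is at least $1-C/t$. For a pair $k,k'$, consider the least $i\ge1$ with $r_i\le|k-k'|$. It is at most $J+1$, and it takes a given value $i$ for a fraction at most $C4^{-i}$ of the pairs. By \eqref{prod}, if $t\gamma^2J^2$ is small,
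$$
\bar E_n\mathcal Z^2\le1+C\sum_{i\ge1}4^{-i}\big(e^{2t\gamma^2J^2i}-1\big)\le1+Ct\gamma^2J^2 .
$$
Thus $\bar E_n(\mathcal Z-1)^2\le C(t\gamma^2J^2+1/t)$. The distance between $\bar P_n$ and the average of the $\tilde P_k$ is therefore at most
$$
C(t\gamma^2J^2+1/t)^{1/2}+C/t .
$$
Since $J\le C\log n$, this is as small as we wish if we first choose $t$ large and then take $|\gamma|\le c_\varepsilon/\log n$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, J. (1994). Least squares estimation of a shift in linear processes. {\it J. Time Ser. Anal.} 15, 453--472.

Berger, N., Peres, Y. (2013). Detecting the trail of a random walker in a random scenery. {\it Electron. J. Probab.} 18. arXiv:1210.0314.

Bibinger, M., Jirak, M., Vetter, M. (2017). Nonparametric change-point analysis of volatility. {\it Ann. Statist.} 45, 1542--1578.

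Bibinger, M., Madensoy, M. (2019). Change-point inference on volatility in noisy It\^o semimartingales. {\it Stochastic Process. Appl.} 129. arXiv:1711.08736.

Brutsche, J., Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

De Gregorio, A., Iacus, S.M. (2008). Least squares volatility change point estimation for partially observed diffusion processes. {\it Comm. Statist. Theory Methods} 37. arXiv:0709.2967.

Dvoretzky, A., Erd\H{o}s, P., Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space. {\it Acta Sci. Math. (Szeged)} 12, 75--81.

Dvoretzky, A., Erd\H{o}s, P., Kakutani, S. (1961). Nonincrease everywhere of the Brownian motion process. {\it Proc. Fourth Berkeley Symp.} II, 103--116.

Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. {\it Ann. Inst. Fourier} 13, 203--210.

Iacus, S.M., Yoshida, N. (2012). Estimation for the change point of volatility in a stochastic differential equation. {\it Stochastic Process. Appl.} 122, 1068--1092.

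Ingster, Yu.I., Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer.

Jacod, J., Shiryaev, A.N. (2003). {\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Kipnis, C., Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. {\it Comm. Math. Phys.} 104, 1--19.

Nadirashvili, N. (1997). Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. {\it Ann. Scuola Norm. Sup. Pisa} 24, 537--549.

Saloff-Coste, L. (1992). Uniformly elliptic operators on Riemannian manifolds. {\it J. Differential Geom.} 36, 417--450.

Spitzer, F. (1964). Electrostatic capacity, heat flow, and Brownian motion. {\it Z. Wahrsch. Verw. Gebiete} 3, 110--121.

Sturm, K.-T. (1996). Analysis on local Dirichlet spaces III. The parabolic Harnack inequality. {\it J. Math. Pures Appl.} 75, 273--297.

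\endgroup
\end{document}
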